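# Subexponential Conditional-Mean Estimation Via Nested Births and Deaths in Time-Homogeneous Multiple Target Tracking from a Known Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the full posterior in multiple target tracking and recognition can be sampled at a cost subexponential in the number of targets, under the following assumptions. Targets arrive at a constant Poisson rate in an initially empty scene, $M$ of them on average. Their signals, each of energy at most $\rho$, add in white Gaussian noise and are sampled at $M^{1/4}$ or more instants. The array geometry, dynamics, target types and unknown waveforms are otherwise arbitrary. Our algorithm only simulates the prior and evaluates the likelihood. With $\exp\{O((1+\rho)M^{3/4}\log^3(M/\epsilon))\}$ such operations it samples the posterior to within $\epsilon$ in variation norm, on average over data drawn from the model.

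The same bound holds for two classes of stationary scenes with known initial state: independent Markov tracks, and interacting targets seen by nonlinear sensors under smoothness and Poincaré assumptions. All three cases follow from one theorem, which asks that information about the scene accumulate in nearly the same way from every starting time. If only this is assumed, with fluctuations of order $\sqrt M$, then no algorithm that accesses the sensor through its likelihood can lower the power $3/4$.

## 1 Introduction

This paper concerns the cost of computing conditional means for scenes containing many moving targets. Miller, Srivastava and Grenander [1] posed tracking and recognition as a single Bayesian problem, in which the number of targets, their types and their tracks are inferred together from raw sensor data. Following [2], they sampled the posterior with a jump-diffusion process. Its jumps draw new tracks and track segments from the prior and delete old ones, and each move is judged by the likelihood. Their theorem asserts convergence in variation norm, but gives no running time.

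The obstacle is the number of targets $M$. An array superposes their signals, so every target may be coupled to every other. The data typically carry a number of nats proportional to $M$, and direct importance sampling then costs $e^{cM}$. For a static scene and an arbitrary sensor we know of no subexponential method.

We show that a scene which evolves homogeneously in time from a known initial state is different. *For the models of section 3, the exponent $M$ can be replaced by $M^{3/4}$, up to logarithms, for every sensor geometry and every fixed signal-to-noise ratio.* The guarantee is in variation norm on the whole scene. It therefore covers every bounded function of the positions, orientations, types and number of targets.

The algorithm keeps the two moves of [1], births from the prior and deaths according to likelihood, but schedules them recursively. The record is divided into frames. Candidates for the next frame are tested against one frame of data, the survivors against two, and so on.

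Suppose that $i$ frames of data carry $I_i$ nats about the candidate frame. Then a fraction of about $e^{-I_i}$ of the candidates survives the $i$-th test. The next test requires solving a tracking problem of length $i$ that starts from the candidate, and by induction this costs about $e^{I_i}$. *The cost of each test is cancelled by the rarity of the candidates that reach it.* The two factors refer to consecutive frames, and they match because the model is homogeneous in time. Homogeneity also implies that $I_i$ never exceeds the capacity of a single frame.

There is a large literature on this computational problem. Markov chain trackers such as [3, 4] aim at the exact posterior, but we know of no running time bound for them in the present generality. Ordinary particle filters need exponentially many particles in high dimension [5]. Local filters have dimension-free errors when interactions are local and weak [6]. Local estimators are nearly optimal on amenable graphs, given a little side information [7]. Message passing gives fast approximate trackers for random linear measurements [8].

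The closest work in spirit is on spatial coupling [9, 10, 11]. There, a known boundary and translation invariance allow iterative decoders to reach optimal thresholds. Those algorithms run in polynomial time, but the results concern particular random ensembles and their decoding errors. Our bound is larger, but it holds for a given, arbitrary sensor and for the joint posterior. To our knowledge it is the first subexponential bound of this kind.

Several ingredients are borrowed. Search by extension and deletion goes back to sequential decoding [12] and to sampling on trees [13]. Look-ahead weights are surveyed in [14], and nested simulation appears in [15, 16]. Giving more computation to fewer candidates is the idea of successive halving [17]. The relation between information and sample size is that of [18], and concentration of the log-likelihood was studied for random multiuser channels in [19]. What we add is the cancellation described above, together with an error analysis that remains stable through all the levels of nesting.

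In section 2 we describe the scenes, and in section 3 the priors and the likelihood. Section 4 gives the general sampling theorem and the algorithm. Section 5 applies them to tracking and gives the lower bound. The proofs are in the Appendix.

## 2 Representation of Scenes

As in [1], a target has a type and a track. At each instant the track takes a value in $(\mathcal T(3)\times\mathbb R^3)\cup\{\sharp\}$, giving its orientation and position or recording its absence. We allow further attributes, such as velocity and emitted amplitude, and these may also be unknown. A *scene* is a collection of targets over the sampling instants $t=1,\dots,J$.

The scene determines a noise-free sensor output $S_t\in\mathbb R^n$. For a narrowband array, a target contributes its amplitude times its direction vector, with real and imaginary parts stacked. The outputs of further sensors are appended as extra coordinates. We place no restriction on $n$, and the parameter spaces may be any Polish spaces.

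Throughout, $M\ge2$ is an integer, $\rho>0$, and $0<\epsilon<1/2$. The letter $C$ denotes absolute constants. Logarithms are natural, and $\|\nu-\pi\|=\sup_A|\nu(A)-\pi(A)|$.

## 3 Bayesian Posterior

### 3.1 Priors on the Scene

**A. Random arrivals:** The scene is empty at time $0$. At each instant an independent Poisson number of targets arrives, with mean $M/J$. Each target receives a complete description, drawn independently from one fixed law: its type, flight, waveform and duration. The description determines the target's contribution $u_r\in\mathbb R^n$ at $r\ge0$ samples after its arrival, and
$$\sum_r|u_r|^2\le\rho .$$
The output $S_t$ is the sum of the contributions. Flights need not be Markov, and they may last through the whole record.

**B. Established tracks:** There are $M$ independent stationary Markov chains $V_m(t)$, whose states may include $\sharp$. The initial states $V_m(0)$ are known. The output is
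$$S_t=\sum_{m=1}^M d_m(V_m(t)),\qquad |d_m|^2\le\rho/J .$$

**C. Interacting targets and nonlinear sensors:** The scene is a stationary Markov chain $V_t=\Psi(V_{t-1},\zeta_t)$ in a Euclidean space, driven by independent standard Gaussian forces $\zeta_t$. The state $V_0$ is known. Its law satisfies the Poincaré inequality $\operatorname{Var}f\le E|\nabla f|^2$. The output $S_t$ is a fixed function of $V_t$. The map $H:(V_0,\zeta_1,\dots,\zeta_J)\mapsto(S_1,\dots,S_J)$ is continuously differentiable, and its Jacobian satisfies
$$\|\nabla H\|_{\rm op}^2\le\rho,\qquad \|\nabla H\|_{\rm HS}^2\le\rho M .$$

**Remark:** An example of C is the chain $V_t=V_{t-1}+b(V_{t-1})/J+\zeta_t/\sqrt J$ in $\mathbb R^M$, with $S_t=h(V_t)/\sqrt J$. Here $b$ and $h$ are any continuously differentiable $L$-Lipschitz maps for which the chain has a stationary law with Poincaré constant $c\ge1$. The blocks of the Jacobian have rank at most $M$, and their squared norms sum to at most $2L^2e^{2L}$. After rescaling the state, we may therefore take $\rho=2cL^2e^{2L}$.

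### 3.2 Data Likelihood

The observations are
$$y_t=S_t+w_t,\qquad t=1,\dots,J,$$
where the $w_t$ are standard Gaussian vectors, independent of each other and of the scene. In models A and B, $\rho$ thus bounds the signal-to-noise ratio of one target, integrated over the record.

The posterior $\pi$ is the conditional law of the whole scene given the data and the initial state. All averages over the data are taken under the model.

## 4 Random Sampling from the Posterior

### 4.1 The frames.

The general theorem needs little structure. Let $X_0,X_1,\dots,X_K$ be any random sequence, with $X_0$ known. We call $X_a$ the $a$-th *frame*, and write $X_{0:a}=(X_0,\dots,X_a)$. Given the sequence, the data blocks $Y_1,\dots,Y_K$ are independent, and $Y_a$ has density $g_a(\cdot\mid X_{0:a})$. We abbreviate its value at the observed data to $g_a(X_{0:a})$.

In model A, a frame is the list of targets arriving in a block of consecutive samples, with their descriptions. In models B and C, it consists of the track segments in that block. A *birth* means drawing one frame from the prior, given the preceding frames, and evaluating its likelihood. We measure cost by the number of births.

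For a partial scene $x=x_{0:a}$, the likelihood of the next $j$ data blocks is
$$Z_j(x)=E\Big[\prod_{c=a+1}^{a+j}g_c(X_{0:c})\,\Big|\,X_{0:a}=x\Big],\qquad Z_0=1 .$$
Here the expectation is under the prior, with the data held fixed. The ideal score of a candidate $u$ for the next frame is
$$L_j(x,u)=g_{a+1}(x,u)\,Z_{j-1}(x,u).$$
Its prior mean is $Z_j(x)$.

Along the true scene, for $a\ge0$, $j\ge1$ and $a+j\le K$, define
$$\imath_{a,j}=\log\frac{L_j(X_{0:a},X_{a+1})}{Z_j(X_{0:a})},\qquad F_{a,j}=\log\frac{\prod_{c=a+1}^{a+j}g_c(X_{0:c})}{Z_j(X_{0:a})}.$$
The first is the information density between one frame and a window of $j$ data blocks. The second is the information density between all the frames of the window and its data. Both are conditional on the earlier frames. With $F_{a,0}=0$,
$$\imath_{a,j}=F_{a,j}-F_{a+1,j-1}. \tag{1}$$

### 4.2 The basic birth-death set-up.

The hypothesis below says that $\imath_{a,j}$ depends mainly on the length $j$ of the window, and little on its position $a$ or on chance. Let $\nu$ denote the conditional law of the algorithm's output, given $X_0$ and the data.

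**Theorem 1** *Let $\ell\ge1$ be an integer and let $D\ge0$. IF there are integers $I_1,\dots,I_K\in[0,\ell]$ such that, with probability at least $1-\epsilon$,*

1. *$\imath_{a,j}\le I_j+D$ for all windows with $a+j\le K$,*
2. *and $\imath_{a,j}\ge I_j-D$ for all windows with $a+j<K$,*

*THEN the algorithm of section 4.3 satisfies $E\|\nu-\pi\|\le6\epsilon$, and it makes at most*
$$\exp\{\ell+2KD+CK\log(2K\ell/\epsilon)\} \tag{2}$$
*births. The algorithm does not need to know the $I_j$.*

**Proof:** See the Appendix.

The whole record may carry about $K\ell$ nats, but $\ell$ appears in the leading term of (2) only once.

### 4.3 Algorithm Implementation

Set
$$R=\Big\lceil\frac1\epsilon\log\frac{(\ell+1)^K}{\epsilon}\Big\rceil,\qquad \delta=\frac{\epsilon}{4K^4R},\qquad \Lambda=\frac{2e^D}{\delta^3}.$$
A *tuning* is any vector $(I_1,\dots,I_K)\in\{0,\dots,\ell\}^K$. It determines the population sizes
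$$N_j=\lceil\Lambda e^{I_j}\rceil,\qquad N_{j,i}=\lfloor\Lambda N_je^{-I_i}\rfloor\quad(1\le i<j).$$

Given a tuning, the procedure $\mathrm{Grow}(x,j)$ returns a weighted list of continuations of $x=x_{0:a}$ by $j$ frames. Its total weight is denoted $\hat Z_j(x)$. For $j=0$ it returns the empty continuation with weight one. For $j\ge1$ it acts as follows, using fresh randomness in every call.

1. Draw $N_j$ independent candidates $U_k$ for the next frame from the prior given $x$.
2. For $i=1,\dots,j$:
   - For each remaining candidate, call $\mathrm{Grow}((x,U_k),i-1)$ and form the score
   $$\hat L_{k,i}=g_{a+1}(x,U_k)\,\hat Z_{i-1}(x,U_k).$$
   - If $i<j$, delete all but the $N_{j,i}$ candidates with the highest scores.
3. For each remaining candidate, take the list from its last call. Prefix $U_k$ to each entry, and multiply the weights by $g_{a+1}(x,U_k)/N_j$. Return the union of these lists.

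The complete algorithm finds its own tuning.

4. For each tuning, run $\mathrm{Grow}(X_0,K)$ independently $R$ times and record the smallest total weight. Choose the tuning for which this value is largest.
5. Run $\mathrm{Grow}(X_0,K)$ once more with the chosen tuning. Draw one scene from the list with probability proportional to its weight. If the total weight is zero, return any scene.

**Remark:** It is essential that frames are drawn afresh in later calls. Suppose a method fixes a list of $N$ partial scenes through frame $a$ before using the later data, and finally returns an extension $\hat X$ of one of them. Then
$$I(\hat X_{0:a};Y_{a+1:K}\mid X_0,Y_{1:a})\le\log N .$$
For an exact sampler, the left side is the information that the later data carry about the earlier scene. This quantity adds over independent groups of targets and sensors, so it is typically of order $M$.

## 5 Results

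**Theorem 2** *IF the scene follows model A, B or C, the data are as in section 3.2, and $J\ge M^{1/4}$, THEN the algorithm can be run so that $E\|\nu-\pi\|\le\epsilon$, with at most*
$$\exp\{C(1+\rho)\,M^{3/4}\log^3(M/\epsilon)\} \tag{3}$$
*births. Its parameters depend only on $M$, $J$, $\rho$ and $\epsilon$.*

**Proof:** See the Appendix.

Conditional means follow at once. If $|f|\le1$ and $\hat X^1,\dots,\hat X^N$ come from independent runs, then
$$E\Big|\frac1N\sum_{k=1}^Nf(\hat X^k)-\int f\,d\pi\Big|\le2\epsilon+N^{-1/2}.$$
The constant in (3) does not depend on the number of sensors, their positions, their sidelobes or the separation between targets.

The proof uses only two facts about the models. Information arrives at a bounded rate, and the information in a window is within about $\sqrt M$ of a function of its length. We now show that the power $3/4$ is the best these two facts allow.

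Let $M=\kappa^4$ with $\kappa$ even, and let $J=\kappa^3$. Fix a sufficiently large absolute constant $C_0$. Consider models as in section 4.1 with $J$ frames of one sample each. Such a model belongs to the class $\mathcal C_M$ if there is a function $f$, with $f(0)=0$ and increments in $[0,M/J]$, such that
$$P\big(|F_{a,j}-f(j)|\le C_0\sqrt M\ \text{ for all windows}\big)\ge1-1/M .$$

**Theorem 3** *On $\mathcal C_M$, the algorithm attains $E\|\nu-\pi\|\le6/M$ with at most $\exp(CM^{3/4})$ likelihood evaluations. Conversely, IF an algorithm accesses the sensor only through at most $Q$ likelihood evaluations, and attains $E\|\nu-\pi\|\le1/2$ for every model in $\mathcal C_M$, THEN*
$$Q+1\ge2^{M^{3/4}/2-3}.$$

**Proof:** See the Appendix.

**Remark:** The hard examples in Theorem 3 are not sensor arrays. For arrays there is a simple obstruction at $J=M^{1/4}$. Model A with one-sample tracks then consists of static problems with $M^{3/4}$ expected targets each. A smaller power in Theorem 2, as stated, would therefore give a subexponential algorithm for static scenes with arbitrary signatures. For much larger $J$, the best power for arrays remains open.

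**Remark:** The bound (3) is not polynomial, and we make no claim of real-time performance. It applies to the nested algorithm and gives no convergence rate for the jump-diffusion of [1]. It also does not cover the acquisition of a scene that is already crowded, and unknown, when observation begins.

## 6 Appendix

**Proof of Theorem 1:** Imagine that the recursive calls are made for all candidates, including the deleted ones. This does not change the output, and it makes the candidates with their scores independent and identically distributed. Write $P'$ and $E'$ for probability and expectation over the algorithm alone. Put $Z=Z_K(X_0)$.

*(i) The weights do not overestimate in the mean.* Let $\gamma_j(x)$ be the prior law of the next $j$ frames, multiplied by their likelihood. Its mass is $Z_j(x)$. Regard the output of $\mathrm{Grow}(x,j)$ as a measure $\hat\gamma_j(x)$. Deletion only removes nonnegative terms. Induction on $j$ therefore gives, for every tuning and every $x$,
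$$E'\hat\gamma_j(x)\le\gamma_j(x),\qquad E'\hat L_{k,i}\le Z_i(x). \tag{4}$$

Let $\hat\gamma$ be the list in step 5 and let $\hat Z$ be its mass. For any set $A$ of scenes,
$$\frac{\hat\gamma(A)}{\hat Z}\le\frac{\hat\gamma(A)}Z+\Big(1-\frac{\hat Z}Z\Big)_+ .$$
When $\hat Z=0$ the right side is one, so it still bounds the probability of returning a scene in $A$. Since $\pi=\gamma_K(X_0)/Z$, Eqn. 4 gives
$$\|\nu-\pi\|\le E'(1-\hat Z/Z)_+ . \tag{5}$$
For accuracy it thus suffices to bound $\hat Z$ from below.

*(ii) The cost.* Fix any tuning, and let $B_j$ be the number of births actually made by $\mathrm{Grow}(\cdot,j)$. Round $i+1$ makes at most $N_{j,i}$ calls of length $i$, so
$$B_j\le N_j+\sum_{i=1}^{j-1}N_{j,i}B_i\le2\Lambda e^{I_j}\Big(1+\Lambda\sum_{i=1}^{j-1}e^{-I_i}B_i\Big).$$
Thus $b_j=e^{-I_j}B_j$ satisfies
$$b_j\le2\Lambda\Big(1+\Lambda\sum_{i=1}^{j-1}b_i\Big),$$
a recursion from which the $I_j$ have disappeared. It gives $b_j\le2\Lambda(1+2\Lambda^2)^{j-1}$, and hence $B_K\le e^\ell(3\Lambda^2)^K$. The algorithm makes $(\ell+1)^KR+1$ runs. This proves (2).

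*(iii) The exceptional events.* The recursive calls explore hypothetical scenes, so we must prevent the exceptional probability from multiplying with the depth of the recursion. Let $G_0$ be the event in the hypothesis of the theorem. Put $\theta=\epsilon/K^2$ and $p_{a,0}=1$. For $j=1,\dots,K$ define successively
$$p_{a,j}=P(G_{j-1}\mid X_{0:a},Y_{1:a+j}),\qquad G_j=G_{j-1}\cap\bigcap_{a=0}^{K-j}\{p_{a,j}\ge\theta\}.$$
By the definition of conditional probability,
$$P(G_{j-1}\cap\{p_{a,j}<\theta\})=E[p_{a,j};\,p_{a,j}<\theta]\le\theta .$$
There are at most $K^2$ pairs $(a,j)$. Consequently
$$P(G_j)\ge1-2\epsilon\quad\text{for every }j. \tag{6}$$

*(iv) Accuracy with the correct tuning.* Use the $I_j$ of the hypothesis. Put $e_0=0$ and $e_j=e_{j-1}+(j+1)\delta$, so that $e_j\le2K^2\delta\le\theta/2$. We claim that, for almost every scene and data record,
$$P'\Big\{\hat Z_j(X_{0:a})\ge(p_{a,j}-e_j)\,Z_j(X_{0:a})\Big\}\ge1-\delta . \tag{7}$$
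This is trivial for $j=0$. Assume it for all lengths below $j$, and fix $x=X_{0:a}$ and $Y_{1:a+j}$.

The conditional law $\mu$ of the next frame has density $L_j(x,u)/Z_j(x)$ with respect to its prior. Set
$$r(u)=P\big(G_{j-1}\mid X_{0:a+1}=(x,u),\,Y_{1:a+j}\big),$$
so that $\int r\,d\mu=p_{a,j}$.

Consider $u$ with $r(u)>0$. Outside a $\mu$-null set, each condition defining $G_{j-1}$ that is determined by $(x,u,Y_{1:a+j})$ must hold. Evaluating at $(x,u)$, we obtain
$$L_j\le e^{I_j+D}Z_j(x), \tag{8}$$
and, for $1\le i<j$,
$$L_i\ge e^{I_i-D}Z_i(x),\qquad p_{a+1,i-1}\ge\theta .$$
Hypothesis 2 applies here because $a+i<K$. We also have $p_{a+1,j-1}\ge r(u)$. For $j=1$ this is trivial. For $j\ge2$, both quantities condition on the same variables, and $G_{j-1}\subset G_{j-2}$.

Define the thresholds
$$\tau_i=\tfrac12\theta e^{I_i-D}Z_i(x).$$
Apply the induction hypothesis to the $j$ calls belonging to such a candidate $U_k=u$. With probability at least $1-j\delta$,
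$$\hat L_{k,i}\ge\tau_i\quad(i<j),\qquad \hat L_{k,j}\ge(r(u)-e_{j-1})_+\,L_j(x,u). \tag{9}$$
Now define
$$\eta_k=\frac{L_j(x,U_k)}{Z_j(x)}\,(r(U_k)-e_{j-1})_+\,\mathbf 1\{(9)\text{ holds for candidate }k\}.$$
These variables are independent and identically distributed. By (8) they lie in $[0,e^{I_j+D}]$, and
$$p_{a,j}-e_{j-1}-j\delta\le E'\eta_k\le1 .$$
Their variance is therefore at most $e^{I_j+D}$. Chebyshev's inequality gives
$$P'\Big\{\frac1{N_j}\sum_k\eta_k<p_{a,j}-e_j\Big\}\le\frac{e^{I_j+D}}{N_j\delta^2}\le\frac\delta2. \tag{10}$$

It remains to show that the candidates satisfying (9) are not deleted. By (4), the expected number of candidates with $\hat L_{k,i}\ge\tau_i$ is at most $2N_je^{D-I_i}/\theta$. By Markov's inequality, this number exceeds $N_{j,i}$ with probability at most
$$\frac{2e^D}{\theta\Lambda}=\frac{\delta^3}\theta\le\frac\delta{2K}.$$
Outside an event of probability at most $\delta/2$, this happens in none of the rounds. Every candidate satisfying (9) then survives, and so
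$$\frac{\hat Z_j(x)}{Z_j(x)}\ge\frac1{N_j}\sum_k\eta_k .$$
Together with (10), this proves (7).

*(v) The choice of tuning.* Fix $X_0$ and the data, and put $z=(p_{0,K}-e_K)Z$. By (7), all $R$ runs of the correct tuning have weight at least $z$, except with probability $R\delta\le\epsilon$.

Call a tuning *poor* if one run has weight below $z$ with probability greater than $\epsilon$. The probability that some poor tuning reaches $z$ in all its runs is at most $(\ell+1)^Ke^{-\epsilon R}\le\epsilon$.

The chosen tuning is thus poor with probability at most $2\epsilon$, and $P'\{\hat Z<z\}\le3\epsilon$. Eqns. 5 and 6 now give
$$E\|\nu-\pi\|\le3\epsilon+E(1-p_{0,K})+e_K\le6\epsilon .$$
Q.E.D.

**Proof of Theorem 2:** Use frames of
$$s=\big\lceil J/\lceil M^{1/4}\rceil\big\rceil$$
samples, with the last frame possibly shorter. Since $J\ge M^{1/4}$, we have $s\le2JM^{-1/4}$ and $K\le2M^{1/4}$. We first compute the means of the information densities, and then bound their fluctuations.

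*(i) The means.* For this step only, continue the model so that the last frame is complete.

The law of $F_{a,j}$ does not depend on $a$. In model A, subtracting the signals of the earlier arrivals leaves a copy of the original problem. In models B and C, this follows from stationarity and the Markov property. Write
$$f_j=EF_{a,j}=I(X_{1:j};Y_{1:j}\mid X_0).$$
Eqn. 1 and the chain rule give two expressions for the same difference:
$$E\imath_{a,j}=f_j-f_{j-1}=I(X_{1:j};Y_j\mid X_0,Y_{1:j-1}). \tag{11}$$
The information that the whole window carries about its first frame thus equals the new information in its last data block.

In each model,
$$E|S_t-ES_t|^2\le\rho M/J .$$
In A, the variance of the Poisson sum is at most $(M/J)\sum_rE|u_r|^2$. In B, the variances of the independent tracks add. In C, the Poincaré inequality passes to products with standard Gaussian measures. It gives $E|H-EH|^2\le\rho M$, and stationarity divides this equally among the samples.

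The last member of (11) is at most the mean relative entropy of the law of $Y_j$ given the scene, with respect to any fixed law. Choose the Gaussian law with identity covariance and mean $EY_j$. This gives
$$0\le f_j-f_{j-1}\le\frac{s\rho M}{2J}\le\rho M^{3/4}. \tag{12}$$

Finally, $E\imath_{a,j}=I(X_{a+1};Y_{a+1:a+j}\mid X_{0:a})$. Shortening the last frame can only decrease this quantity, and leaves it unchanged when $a+j<K$.

*(ii) Two moment inequalities.* Let $q\ge2$ be a power of two. Write $\|\cdot\|_q$ for the $L^q$ norm of the Euclidean length.

For martingale differences $d_m$ in a Hilbert space, Burkholder's inequality [20] states that $\|\sum d_m\|_q\le(q-1)\|(\sum|d_m|^2)^{1/2}\|_q$. With Minkowski's inequality this gives
$$\Big\|\sum_md_m\Big\|_q\le q\Big(\sum_m\|d_m\|_q^2\Big)^{1/2}. \tag{13}$$

Under a law with Poincaré constant one, we have the standard consequence
$$\|f-Ef\|_q\le q\|\nabla f\|_q. \tag{14}$$
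To see this, center $f$ and apply the Poincaré and Hölder inequalities to $|f|^{q/2}$, truncating if necessary. The result is $\|f\|_q^2\le\|f\|_{q/2}^2+(q^2/4)\|\nabla f\|_q^2$. Iterating down to $q=2$ proves (14).

We shall show that each window density $F=F_{a,j}$ satisfies
$$\|F-EF\|_q\le Cq^3(1+\rho)\sqrt M. \tag{15}$$
From now on, let $H$ and $w$ be the signal and noise in that window, and put $Y=H+w$. In model A we first subtract the earlier arrivals. Let $\xi$ be the state at the start of the window, which is empty in model A. If $\varphi$ is the standard Gaussian density, then
$$F=\log\varphi(w)-\log p(Y\mid\xi).$$
Differentiating and using Jensen's inequality gives
$$\nabla_wF=\tilde H:=H-E[H\mid\xi,Y],\qquad \|\tilde H\|_q\le2\|H-EH\|_q. \tag{16}$$

*(iii) Fluctuations in models A and B.* Here $H=\sum_{m=1}^MH_m$, where the pairs $T_m=(\xi_m,H_m)$ are independent and
$$\|H_m\|_{2q}\le\beta:=2q\sqrt\rho .$$
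In B this is immediate. In A, give each arrival an independent uniform label in $\{1,\dots,M\}$, and let $H_m$ be the total signal with label $m$. The number of targets with a given label is Poisson with mean at most one, and so has $L^{2q}$ norm at most $2q$.

Apply (14) to the noise, conditionally on $T=(T_m)$. With (16) and (13), this gives
$$\|F-E[F\mid T]\|_q\le2q\|H-EH\|_q\le4q^2\beta\sqrt M. \tag{17}$$

Next fix $m$. Put $Y^-=Y-H_m$, and let $p^-$ be its density given the other initial states $\xi_{-m}$. The variable
$$F^-=\log\varphi(w)-\log p^-(Y^-)$$
does not involve $T_m$. Moreover,
$$\Delta:=F-F^-=\log\frac{p(Y\mid\xi,H_m)}{p(Y\mid\xi)}.$$
Since $Ee^{-\Delta}\le1$, we have $P\{\Delta<-t\}\le e^{-t}$, and therefore $\|\Delta_-\|_q\le q$.

For the positive part, draw a copy $H_m'$ of $H_m$, independent of everything else given $\xi_m$. Put $d=H_m-H_m'$. Then
$$e^{-\Delta}=E_{H_m'}\frac{p^-(Y^-+d)}{p^-(Y^-)}=E\Big[e^{-\langle w,d\rangle-|d|^2/2}\,\Big|\,Y^-,\xi_{-m},T_m\Big].$$
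By Jensen's inequality, $\Delta$ is at most the corresponding conditional mean of $\langle w,d\rangle+|d|^2/2$. The vectors $w$ and $d$ are independent, so
$$\|\Delta_+\|_q\le2\sqrt q\,\beta+2\beta^2 .$$
Hence $\|\Delta\|_q\le2q+3\beta^2$.

Now reveal the $T_m$ one at a time. The $m$-th martingale difference of $E[F\mid T]$ is unchanged if $F$ is replaced by $F-F^-$, so its $L^q$ norm is at most $2\|\Delta\|_q$. By (13),
$$\|E[F\mid T]-EF\|_q\le2q(2q+3\beta^2)\sqrt M.$$
Together with (17), this proves (15). No bound on the correlations between target signatures has been used.

*(iv) Fluctuations in model C.* Here $H=H(\xi,\zeta)$. Its Jacobian $A$ obeys the bounds of model C. Let $A_\xi$ denote the columns of $A$ belonging to $\xi$. Differentiating $p(y\mid\xi)=E_{\zeta'}\varphi(y-H(\xi,\zeta'))$ gives
$$\nabla_{(\xi,\zeta)}F=A^{\mathsf T}(w+\tilde H)-\big(E[A_\xi^{\mathsf T}w\mid\xi,Y],\,0\big).$$

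The function $|H-EH|$ is $\sqrt\rho$-Lipschitz and has mean at most $\sqrt{\rho M}$. Eqns. 14 and 16 therefore give $\|\tilde H\|_q\le4q\sqrt{\rho M}$. Since $w$ is independent of $A$, we also have $\|A^{\mathsf T}w\|_q\le\sqrt{q\rho M}$. By Jensen's inequality, the conditional expectation above obeys this same bound. Thus
$$\|\nabla F\|_q\le4q(1+\sqrt\rho)\sqrt{\rho M}+2\sqrt{q\rho M}.$$
Applying (14) to $(\xi,\zeta,w)$ proves (15).

*(v) Conclusion.* Take $q$ to be the least power of two exceeding $\log(6K^2/\epsilon)$. By (15) and Markov's inequality, with probability at least $1-\epsilon/6$ every $F_{a,j}$ is within
$$D_0=C(1+\rho)\sqrt M\log^3(M/\epsilon)$$
of its mean. By (1) and step (i), the hypothesis of Theorem 1 then holds with $\epsilon/6$ in place of $\epsilon$ and with
$$I_j=\lfloor f_j-f_{j-1}\rfloor,\qquad \ell=\lceil\rho M^{3/4}\rceil,\qquad D=2D_0+1 .$$
Substituting these values and $K\le2M^{1/4}$ into (2) gives (3). Q.E.D.

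**Proof of Theorem 3:** For the upper bound, group the samples into $K=\kappa$ frames of length $\kappa^2$. By (1), Theorem 1 applies with
$$I_j=\lfloor f(j\kappa^2)-f((j-1)\kappa^2)\rfloor,\quad \ell=\kappa^3,\quad D=2C_0\kappa^2+1,\quad \epsilon=1/M .$$
Each birth uses $\kappa^2$ likelihood evaluations, and the stated bound follows.

For the lower bound we construct a random model. It has registers $i=1,\dots,\kappa-1$, with switching times $c_i=i\kappa^2$. Register $i$ receives an independent fair hidden bit at each time $t\le c_i$. Its contents then index a table
$$\phi_i:\{0,1\}^{c_i}\to\{0,1\}^{J-c_i}.$$
The sensor reports the resulting word without noise, one bit at each time $t>c_i$. The tables are independent uniformly random functions, and they define the sensor.

*(i) Most choices of the tables give a model in $\mathcal C_M$.* For a window $(a,b]$, the density $F_{a,b-a}$ is a sum over the registers. Register $i$ contributes zero unless $a<c_i<b$. In that case it has $u=c_i-a$ unknown bits and $v=b-c_i$ observed bits. Its contribution is $-\log z$, where $z$ is the fraction of the $2^u$ completions that agree with the observations.

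The true completion agrees, and any other completion agrees with probability $2^{-v}$. Hence
$$z\ge2^{-u},\qquad Ez\le2^{-u}+2^{-v}.$$
Also, $z$ is the conditional probability of the observed outcome among $2^v$ possible outcomes. So $P\{z<\eta2^{-v}\}\le\eta$ for every $\eta>0$. It follows that, except with probability $2\eta$,
$$\big|-\log z-\min(u,v)\log2\big|\le\log(2/\eta).$$

Take $\eta=M^{-5}$. There are at most $M^2$ pairs consisting of a window and a register. With probability at least $1-M^{-2}$, every window therefore satisfies
$$F_{a,b-a}=(\log2)\sum_i\big(\min\{c_i-a,\,b-c_i\}\big)_++O(\kappa\log M).$$

The sum samples a triangular function at spacing $\kappa^2$. That function has slopes $0$ and $\pm1$, and integral $(b-a)^2/4$. The trapezoidal rule is exact except on the at most three intervals containing a corner, and each of these contributes an error $O(\kappa^4)$ to the integral. Therefore
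$$F_{a,b-a}=f(b-a)+O(\kappa^2),\qquad f(t)=\frac{t^2\log2}{4\kappa^2}.$$
On $\{0,\dots,J\}$ the increments of $f$ lie in $[0,\kappa]=[0,M/J]$, and $\kappa^2=\sqrt M$. By Markov's inequality, the model belongs to $\mathcal C_M$ for all but a fraction $1/M$ of the choices of tables.

*(ii) Sampling requires inverting a table.* Consider the middle register $i=\kappa/2$. Its table $\phi$ maps $J/2$ bits to $J/2$ bits. Let $x^*$ be its true contents and let $y=\phi(x^*)$. Every posterior sample contains a preimage of $y$. An algorithm as in the theorem therefore finds a preimage with probability at least $\tfrac12(1-1/M)\ge\tfrac14$, over the tables, the scene and its own randomness.

Give the algorithm all the other tables. Each likelihood evaluation can then be answered by reading one entry of $\phi$. Count its final output as one further query.

We may generate the problem by choosing $x^*$, $y$ and a table $\phi'$ independently and uniformly, and then changing the entry at $x^*$ to $y$. The run on $\phi$ agrees with the run on $\phi'$ until $x^*$ is queried. In the run on $\phi'$, the probability of querying $x^*$ is at most $(Q+1)2^{-J/2}$. The probability of finding an entry equal to $y$ has the same bound. Hence
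$$\tfrac14\le2(Q+1)2^{-J/2},$$
which is the claim, since $J=M^{3/4}$. Q.E.D.
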